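# Exact Equilibria for Forward-looking Firms: Games with Sale-driven Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

This work studies dynamic price competition among firms that maximize cumulative revenue. One customer arrives per period and chooses by the multinomial logit (MNL) model. Each firm has its own state, which is assumed not to change when a rival makes the sale. The leading example is a reference price formed from prices actually paid.

We show that these games decouple exactly. With finite, communicating own-state dynamics and positive margins, there is a pure equilibrium in which every firm reacts only to its own state. No fully informed deviation gains more than a constant over any horizon, and such an equilibrium is computable in time polynomial in the firms' individual data. For generic margins, some such profile is an exact Markov perfect equilibrium at all discount factors near one. In duopoly with finitely many offers, this decoupling characterizes logit demand up to a firm-specific purchase probability.

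We then solve the game with purchase-based reference prices, for any mix of loss-averse, loss-neutral and gain-seeking products and a sufficiently wide price range. All pure own-state equilibria have the same long-run shares and average prices. In the one we construct, a price converges exactly when its product is not gain-seeking. If all firms run a gradient algorithm using their own behavioral parameters and sales, prices approach this equilibrium in the last iterate at mean-square rate $\mathcal O(1/t)$. Finally, we characterize the interior constant-price equilibria at every discount factor.

*Key words*: Markov perfect equilibrium, price competition, reference effect, multinomial logit model, last-iterate convergence

## 1. Introduction

When consumers judge a price against past prices, a discount attracts demand today and lowers the benchmark for tomorrow. Sellers who understand this play a dynamic game whose state has one coordinate per product. Guo et al. (2025) analyze such a market under MNL demand. They prove that online projected gradient ascent (`OPGA`) converges to a stationary Nash equilibrium (SNE) under loss-neutrality, and that a variant reaches an approximate SNE under loss-aversion. They also show that no SNE exists if some product is gain-seeking.

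An SNE rules out gains in the current period only. Guo et al. set cumulative revenue aside as intractable, noting that even for a monopolist it is unclear when optimal prices settle. We ask *how forward-looking firms price in equilibrium, when their prices stabilize, and whether they can learn this behavior from their own sales.*

We answer these questions when a product's reference price is updated by the prices at which it sells. This rule differs from that of Guo et al., in which every posted price enters memory, and we do not solve the game under their rule. Ours describes a marketplace that displays recent transaction prices, or an individually priced household that remembers what it paid for each brand.

The solution rests on a general fact. Logit choice is a race among independent exponential clocks, one per alternative. If a rival's clock does not move a firm's state, then each firm that reacts only to its own state runs autonomously in clock time. Its effect on its rivals reduces to one number, its average sales rate. Although market shares depend on every state, a patient firm has essentially nothing to gain by watching the others.

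### 1.1. Contributions

1. *Exact Decoupling.* Every finite, communicating sale-driven game with positive margins has a pure own-state equilibrium for the long-run criterion, computable in polynomial time. For generic margins, one such profile is an exact Markov perfect equilibrium (MPE) at all sufficiently high discount factors (Theorem 1). The number of firms is arbitrary, and neither symmetry nor concavity is assumed. For duopolies with finitely many offers, we identify all positive demand systems that guarantee such long-run equilibria (Theorem 2).

2. *Reference Effects of All Types.* With purchase-based memory and a wide price range, the dynamic game reduces to a static logit game (Theorem 3). Each firm has a price pattern determined by its own consumers' parameters, and competition sets only its level. The pattern settles to a constant unless the product is gain-seeking.

3. *Learning from Sales.* Suppose all firms know their own sensitivities and memory parameter and run a variant of `OPGA` on binary sales feedback. Then prices converge in the last iterate to an equilibrium path. Each firm loses $\mathcal O(\sqrt T)$ relative to its best dynamic response to equilibrium rivals (Theorem 4).

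4. *Arbitrary Patience.* For every discount factor, we characterize the interior constant-price equilibria under purchase-based memory (Theorem 5). The SNE set of Guo et al. is the case of discount factor zero.

### 1.2. Organization

Section 2 reviews related work, and Section 3 formulates the model. Section 4 treats general sale-driven games. Section 5 solves the game with reference effects, and Section 6 shows how to learn the solution. Section 7 allows arbitrary discounting, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Related Literature

### 2.1. Pricing with Reference Effects

Popescu and Wu (2007) give supermodularity conditions under which a monopolist's prices converge, and Hu et al. (2016) study cycles caused by gain-seeking consumers. For logit monopolies, Jiang et al. (2022) and Guo et al. (2022) find that optimal prices can fluctuate even without gain-seeking. Forward-looking competition has been analyzed for linear and piecewise linear demand (Kopalle et al. 1996, Fibich et al. 2003, Colombo and Labrecciosa 2021). The link between gain-seeking and price cycles comes from this literature.

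Golrezaei et al. (2020) and Guo et al. (2025) study learning of the myopic SNE under linear and logit demand, respectively. All these papers use posted-price memory. We are not aware of an earlier solution of a forward-looking logit oligopoly with reference effects under either memory rule.

### 2.2. Dynamic Oligopoly and Stochastic Games

The closest general concept is the oblivious equilibrium of Weintraub et al. (2008), in which firms track their own states and a long-run industry average. It approximates MPE in large markets. In our class, own-state play is exact even with two firms.

Games with one buyer per period and states moved by sales appear in the work of Cabral and Riordan (1994) and Besanko et al. (2010) on learning by doing. The former also examine patient firms in a symmetric duopoly.

Computing stationary equilibria of stochastic games is PPAD-hard in general (Daskalakis et al. 2023). Etesami (2022) studies players with independent chains who cannot observe one another, and shows that hardness persists. Our chains are coupled through demand, and deviators may observe everything.

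### 2.3. Techniques

We borrow several tools. The exponential embedding of urn schemes is due to Athreya and Karlin (1968), and Agrawal et al. (2019) use a related property of logit choice for estimation. Reducing static logit competition to a scalar aggregate is standard (Nocke and Schutz 2018). Our passage from average to discounted payoffs follows Blackwell (1962), and our treatment of Markovian noise follows Benveniste et al. (1990).

## 3. Problem Formulation

### 3.1. MNL Demand Model with Reference Effects

Firms $i\in N=\{1,\dots,n\}$ post prices in periods $t=0,1,\dots$. Prices are net of marginal cost. They lie in a compact interval $\mathcal P$, as do reference prices. Following Guo et al. (2025), the deterministic utility of product $i$ is

$$u_i(p,r)=a_i-b_ip+\psi_i(r-p),\qquad \psi_i(x)=c_i^+\max\{x,0\}+c_i^-\min\{x,0\},$$

where $b_i,c_i^+,c_i^->0$. The product is *loss-averse*, *loss-neutral* or *gain-seeking* according as $c_i^+$ is below, equal to or above $c_i^-$.

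Put $v_i=e^{u_i}$ and $S=1+\sum_jv_j$. The period's customer buys product $i$ with probability $v_i/S$ and buys nothing with probability $1/S$. Given $\alpha_i\in[0,1)$, the reference price evolves as

$$r_i^{t+1}=\begin{cases}\alpha_ir_i^t+(1-\alpha_i)p_i^t&\text{if product } i \text{ is bought in period } t,\\ r_i^t&\text{otherwise.}\end{cases}\tag{1}$$

### 3.2. Sale-driven Games

**Definition 1 (Sale-driven Game).** Firm $i$ has an own state $x$, in which it chooses an offer $o$ with weight $v_i(x,o)>0$ and margin $\pi_i(x,o)$. It sells and earns its margin with probability $v_i/S$. Its next state is drawn from $P_i^1(\cdot|x,o)$ after its own sale. After no purchase, it is drawn from $P_i^0(\cdot|x,o)$, independently across firms. After a rival's sale, it is unchanged.

The state might hold recent transaction prices, recent reviews, or the stamps on a loyalty card. Section 3.1 is a special case with continuous states. For finite games we impose the following.

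**Assumption 1.** States and offers are finite, margins are positive, and $P_i^0(x|x,o)>0$. Each firm can reach any own state from any other with positive probability under suitable offers.

### 3.3. Equilibrium

A strategy may randomize and may depend on the entire history of all firms. A *pure own-state policy* $\sigma_i$ assigns an offer to each own state. Let $U_i^T(\mathbf x;\cdot)$ be firm $i$'s expected total revenue over $T$ periods from the joint state $\mathbf x$.

**Definition 2 (Long-run Equilibrium).** A stationary profile $\sigma$ is a long-run equilibrium if there is a constant $K$ such that

$$U_i^T(\mathbf x;\sigma_i',\sigma_{-i})\le U_i^T(\mathbf x;\sigma)+K$$

for every firm $i$, strategy $\sigma_i'$, state $\mathbf x$ and horizon $T$.

Such a profile is an MPE for long-run average revenue. A discounted sum is a weighted average of partial sums, so a deviation also gains at most $K$ in total discounted revenue at any discount factor.

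## 4. Properties of Sale-driven Games

For a function $h$ of firm $i$'s state, define

$$\mathcal L_i^oh(x)=\int\big[h(x')-h(x)\big]\big[v_i(x,o)P_i^1+P_i^0\big](dx'|x,o).$$

The expected one-period change of $h$ is $\mathcal L_i^oh/S$. Rivals enter only through the common denominator, which gives the following lemma.

**Lemma 1 (Decoupling).** *Suppose that each rival $j\ne i$ uses a pure own-state policy $\sigma_j$, and that a constant $\lambda_j$ and a bounded function $W_j$ satisfy*

$$v_j(x,\sigma_j(x))+\mathcal L_j^{\sigma_j(x)}W_j(x)=\lambda_j\quad\text{for all }x.\tag{2}$$

*For a constant $g$ and a bounded function $h$, put $A_i=1+\sum_{j\ne i}\lambda_j$ and*

$$V(\mathbf x)=h(x_i)-g\sum_{j\ne i}W_j(x_j),\qquad \Delta(x,o)=v_i(x,o)\big[\pi_i(x,o)-g\big]+\mathcal L_i^oh(x)-gA_i.$$

*Then, given any history and firm $i$'s offer $o$,*

$$\mathbb E\big[\text{revenue of } i+V(\mathbf x^{t+1})-V(\mathbf x^t)\big]=g+\Delta(x_i^t,o)/S^t.\tag{3}$$

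*Hence, if $\Delta\le0$, every strategy earns at most $Tg+\mathcal O(1)$, uniformly over strategies and initial states. A policy along which $\Delta=0$ earns $Tg+\mathcal O(1)$.*

*Proof.* By (2), the left side of (3) equals $[v_i\pi_i+\mathcal L_i^oh-g\sum_{j\ne i}(\lambda_j-v_j)]/S$. Subtracting $g=g(1+v_i+\sum_{j\ne i}v_j)/S$ leaves $\Delta/S$. Summing over $t$ gives the bounds. ∎

The sign of $\Delta/S$ does not depend on the rivals' states. This is why firm $i$ can ignore them.

**Theorem 1 (Exact Own-state Equilibrium).** *Consider a sale-driven game that satisfies Assumption 1.*

*(a) It has a long-run equilibrium in pure own-state policies.*

*(b) Fix the weights and transitions. For all margin vectors outside finitely many hyperplanes, there are such an equilibrium $\sigma$ and a number $\delta_0<1$ for which $\sigma$ is an exact MPE at every discount factor $\delta\in(\delta_0,1)$.*

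*(c) For rational data, an equilibrium as in (a) is computable in time polynomial in the bit size of the tables $(v_i,\pi_i,P_i^1,P_i^0)_{i\in N}$.*

The proof, in Appendix A, summarizes each firm by a polygon of attainable sales and revenue rates. One scalar equation couples the polygons, and it has a root at which every firm is at a vertex and so plays a pure policy. The joint state space, whose size can be exponential in $n$, is never constructed.

We next show that this property is specific to logit demand.

**Theorem 2 (Necessity of Logit Demand).** *Let two firms have finite offer sets and sale probabilities $d_i(o_1,o_2)>0$ with $d_1+d_2<1$. Consider all games with this demand that satisfy Assumption 1 and in which a firm's state changes only after its own sale. Every such game has a long-run equilibrium in pure own-state policies if and only if*

$$d_i(o_1,o_2)=\xi_i(o_i)\,\frac{v_i(o_i)}{1+v_1(o_1)+v_2(o_2)},\qquad i=1,2,\tag{4}$$

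*for some functions $v_i>0$ and $\xi_i\in(0,1]$.*

In (4), the customer selects a firm by logit choice and then buys with probability $\xi_i$. This is the form of the general attraction model of Gallego et al. (2015). The proof is in Appendix B.

## 5. Reference Effects: The Long-run Equilibrium

We return to Section 3.1 and first consider one product, omitting its index. Measure its price and reference price from a center $m$, so that $p=m+q$ and $r=m+y$. Define

$$w(y,q)=bq-\psi(y-q),\qquad y^+=\alpha y+(1-\alpha)q,\qquad L=\max\Big\{0,\log\frac{b+c^+}{b+c^-}\Big\}.$$

The product's weight is $e^{a-bm}e^{-w}$, so $e^w$ measures the clock time needed for a sale. The following proposition solves the trade-off between price and waiting time.

**Proposition 1 (Optimal Price Pattern).** *There are a constant $\Gamma\in[0,L]$, a Lipschitz function $H$, a bounded function $W$ and a rule $q(\cdot)$ on $\mathbb R$, depending only on $(b,c^+,c^-,\alpha)$, such that*

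$$bq-e^{w(y,q)}+H(y^+)-H(y)\le\Gamma-1\quad\text{for all }y,q.\tag{5}$$

*At $q=q(y)$, equality holds, $|w|\le L$, $q$ lies between $y$ and $w/b$, and*

$$W(y^+)-W(y)=e^w-1.\tag{6}$$

*If $c^+\le c^-$, then $\Gamma=0$ and $q(y)=cy/(b+c)$, with $c=c^+$ for $y\ge0$ and $c=c^-$ otherwise. If $c^+>c^-$, then $\Gamma>0$.*

Thus $\Gamma-1$ is the largest long-run average of $bq-e^w$ over bounded sequences. The number $\Gamma$ will act as an increase in the product's intrinsic value. Identity (6) supplies condition (2) without any assumption that the pattern is periodic. The proof is in Appendix C.

Define a static logit market by

$$\lambda_i(z)=e^{a_i+\Gamma_i-b_iz},\qquad \bar d_i(\mathbf z)=\frac{\lambda_i(z_i)}{1+\sum_j\lambda_j(z_j)}.$$

Its Nash prices $\mathbf p^\star$ solve

$$b_ip_i^\star\big(1-\bar d_i(\mathbf p^\star)\big)=1,\qquad i\in N.\tag{7}$$

These are the first-order conditions for maximizing

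$$\Psi(\mathbf z)=\sum_i(\log z_i-b_iz_i)-\log\Big(1+\sum_i\lambda_i(z_i)\Big).$$

This function is strictly concave and tends to $-\infty$ at infinity and at the boundary of the positive orthant. So $\mathbf p^\star$ exists and is unique.

Let $\hat p_i$ be the monopoly price, which solves $b_i\hat p_i=1+\lambda_i(\hat p_i)$. Every static best response lies in $[1/b_i,\hat p_i]$. We assume that the price range is wide enough.

**Assumption 2.** For each $i$ there is $\bar z_i\ge\hat p_i$ with $[(1-2L_i)/b_i,\ \bar z_i+L_i/b_i]\subseteq\mathcal P$.

For strongly gain-seeking products, this requires that prices below cost be allowed. For a *level* $z\in[1/b_i,\bar z_i]$, define the policy

$$\sigma_i^z(r)=m+q_i(r-m),\qquad m=z-\Gamma_i/b_i.$$

Its price lies between $r$ and $m+w/b_i$, so it is feasible. Write $\sigma_i^\star$ and $m_i^\star$ for the policy and center at $z=p_i^\star$.

**Theorem 3 (Equilibrium with Reference Effects).** *Under memory rule (1) and Assumption 2, the following hold for any mix of product types.*

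*(a) The profile $\sigma^\star$ is a long-run equilibrium. Firm $i$ earns $Tg_i+\mathcal O(1)$, where $g_i=p_i^\star-1/b_i$.*

*(b) In every long-run equilibrium in pure own-state policies, from every initial state, firm $i$'s fraction of customers tends almost surely to $\bar d_i(\mathbf p^\star)$. Its average price per sale tends to $p_i^\star$.*

*(c) If product $i$ is not gain-seeking, then*

$$\sigma_i^\star(r)=\frac{b_ip_i^\star+cr}{b_i+c},\qquad c=\begin{cases}c_i^+,&r\ge p_i^\star,\\c_i^-,&r<p_i^\star,\end{cases}$$

*and its price converges to $p_i^\star$ geometrically in the number of its sales. If product $i$ is gain-seeking, its price almost surely fails to converge in every equilibrium covered by (b).*

A gain-seeking product therefore destroys constant pricing for its own seller only. Its rivals do not respond to its promotions, even when they observe them. The proof is in Appendix D.

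## 6. Learning: Sale-driven Online Projected Gradient Ascent

By Theorem 3, a firm that knows its own pattern has only its level left to learn. Algorithm 1 learns it without observing $a_i$, the true reference price, or anything about rivals.

**Algorithm 1: Sale-driven OPGA (`S-OPGA`) for firm $i$**

**Input:** Initial level $z_i^0\in Z_i=[1/b_i,\bar z_i]$ and step-sizes $\{\eta^t\}$. Set $y_i^0=0$.

For $t=0,1,2,\dots$:

1. Post $p_i^t=z_i^t-\Gamma_i/b_i+q_i(y_i^t)$, and observe the own-sale indicator $I_i^t$.
2. Compute $D_i^t=1/z_i^t-b_i(1-I_i^t)$.
3. Update the level: $z_i^{t+1}=\mathtt{Proj}_{Z_i}(z_i^t+\eta^tD_i^t)$.
4. Set $y_i^{t+1}=\alpha_iy_i^t+(1-\alpha_i)q_i(y_i^t)$ if $I_i^t=1$, and $y_i^{t+1}=y_i^t$ otherwise.

If the product is not gain-seeking, then $y_i^t=0$ and $p_i^t=z_i^t$. The algorithm is then `OPGA` with sampled demand and with $b_i+c_i$ replaced by $b_i$, so the firm needs to know nothing about consumer memory.

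Let $\tilde p_i^t=m_i^\star+q_i(y_i^t)$ and $\tilde r_i^t=m_i^\star+y_i^t$. These are the price and reference price that $\sigma_i^\star$ reaches from $m_i^\star$ after the same number of own sales. Both equal $p_i^\star$ unless the product is gain-seeking.

**Theorem 4 (Last-iterate Convergence and Regret).** *Under memory rule (1) and Assumption 2, suppose all firms run Algorithm 1 with $\eta^t=C_\eta/(t+1)$ and $C_\eta>\frac12\max_i\bar z_i^2$. Then $\mathbf p^t-\tilde{\mathbf p}^t$ and $\mathbf r^t-\tilde{\mathbf r}^t$ tend to zero almost surely, and*

$$\mathbb E\|\mathbf p^t-\tilde{\mathbf p}^t\|^2+\mathbb E\|\mathbf r^t-\tilde{\mathbf r}^t\|^2=\mathcal O(1/t).$$

*Moreover, for each firm,*

$$\sup_{\sigma_i'}U_i^T(\mathbf r^0;\sigma_i',\sigma_{-i}^\star)-\mathbb E\sum_{t<T}p_i^tI_i^t=\mathcal O(\sqrt T).$$

The benchmark ranges over all fully informed dynamic strategies and accounts for their effect on reference prices. It holds rivals at their equilibrium policies, so the theorem gives no guarantee against arbitrary opponents. The proof is in Appendix E.

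## 7. Extension: Arbitrary Discount Factors

**Definition 3 ($\delta$-SNE).** Let $\delta\in[0,1)$. A vector $\mathbf p$ is a $\delta$-SNE if, starting from $\mathbf r^0=\mathbf p$, posting $p_i$ forever maximizes each firm's $\delta$-discounted revenue over all strategies when its rivals post $\mathbf p_{-i}$ forever.

For a price vector $\mathbf p$, let $d_i$ be the market share at $\mathbf r=\mathbf p$, and put

$$\omega_i=\frac{1-\delta}{1-\delta+\delta(1-\alpha_i)d_i}.$$

**Theorem 5 (Structure of $\delta$-SNE).** *Under memory rule (1), a vector $\mathbf p$ in the interior of $\mathcal P^n$ is a $\delta$-SNE if and only if*

$$p_i(1-d_i)(b_i+\omega_ic_i^+)\le1\le p_i(1-d_i)(b_i+\omega_ic_i^-),\qquad i\in N.\tag{8}$$

*This system has a solution in $\mathbb R^n$ exactly when no product is gain-seeking. The solution is unique if all products are loss-neutral.*

At $\delta=0$, we have $\omega_i=1$ and recover Proposition 1 of Guo et al. (2025). As $\delta\to1$, the system reduces to (7) with $\Gamma_i=0$. The main step of the proof, in Appendix F, shows that first-order conditions rule out all dynamic deviations, however large.

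**Remark 1 (Posted-price Memory).** Theorem 5 fails if every posted price enters memory. Take nonnegative prices and $\delta>0$. A firm can post the ceiling $\bar p$ once, raising its reference price to some $r\ge(1-\alpha_i)\bar p$. It can then post $c_i^+r/(b_i+c_i^+)$, which has utility $a_i$. The resulting revenue grows linearly in $\bar p$, while constant-price revenue is bounded. So no $\delta$-SNE exists under that rule when the ceiling is high. Guo et al. (2022) observe a similar dependence on the ceiling for a monopolist.

## 8. Conclusion

When a rival's sale leaves a firm's state unchanged, patient logit competition reduces to single-firm problems coupled by one scalar. For reference prices formed from transactions, this determines the equilibrium, shows when its prices stabilize, and yields a learning rule based on own sales.

The uniqueness result concerns pure own-state policies and does not exclude collusive equilibria that condition on rivals. We also leave open the MPE of the continuous model at a fixed discount factor, and the forward-looking game with posted-price memory.

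## Appendix A. Proof of Theorem 1

Let $\mathcal M_i$ be the set of probability vectors $\mu$ on firm $i$'s state-offer pairs such that $\sum\mu(x,o)\mathcal L_i^oh(x)=0$ for all $h$. For small $\varepsilon>0$, the operators $\mathrm{Id}+\varepsilon\mathcal L_i^o$ define a communicating Markov decision process. We use three standard facts (Puterman 1994, Chapters 8 and 9).

- **(F1)** $\mathcal M_i$ is the convex hull of the finite set $\mathcal E_i$ of stationary laws of pure policies on single recurrent classes.
- **(F2)** For any reward $f$, some $h$ satisfies $\max_o\{f(x,o)+\mathcal L_i^oh(x)\}=\max_{\mu\in\mathcal M_i}\mu(f)$ for all $x$.
- **(F3)** If a pure policy has one recurrent class, with law $\mu$, then the equation $f+\mathcal L_ih=\mu(f)$ along that policy has a solution, unique up to a constant.

Put $\lambda(\mu)=\mu(v_i)$ and $R(\mu)=\mu(v_i\pi_i)$. The image of $\mathcal M_i$ under $(\lambda,R)$ is a possibly degenerate polygon $K_i\subset(0,\infty)^2$.

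**Step 1: A scalar equation.** For $s>0$, let $(\lambda_i(s),R_i(s))$ maximize $\log R-\lambda/s$ over $K_i$. The maximizer is unique by strict concavity in $R$, and hence continuous in $s$. By the first-order condition, it is characterized by maximizing $R-g\lambda$ over $K_i$ for $g=R_i(s)/s$.

It is therefore either a vertex or an interior point of an upper edge $R=\varphi+g\lambda$ with $g>0$. The second case occurs exactly when $gs$ lies strictly between the ordinates of that edge's endpoints, and then $\lambda_i(s)=s-\varphi/g$. Thus

$$F(s)=1+\sum_i\lambda_i(s)-s$$

is continuous and piecewise linear. Its slope is $-1$ on pieces where all firms are at vertices, and is nonnegative on all other pieces.

We have $F(1)>0$ and $F(1+\sum_i\max v_i)\le0$. Let $s^\star$ be the first zero to the right of a point where $F>0$. The slope just left of $s^\star$ is negative, so by continuity every firm is at a vertex $(\lambda_i,R_i)$ at $s^\star$. Put $g_i=R_i/s^\star$ and $A_i=s^\star-\lambda_i=1+\sum_{j\ne i}\lambda_j$. Then

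$$\max_{\mu\in\mathcal M_i}\{R(\mu)-g_i\lambda(\mu)\}=R_i-g_i\lambda_i=g_iA_i.\tag{A.1}$$

**Step 2: Part (a).** By (F1), some $\mu_i\in\mathcal E_i$ maps to $(\lambda_i,R_i)$. Let $\sigma_i$ agree with $\mu_i$ on its recurrent class. At every other state, choose an offer that moves one step closer to that class with positive probability. Then $\sigma_i$ has one recurrent class, and (F3) gives (2).

Apply Lemma 1 with $g=g_i$. By (F2) with $f=v_i(\pi_i-g_i)$ and by (A.1), some $h$ makes $\Delta\le0$. By (F3), another $h$ makes $\Delta=0$ along $\sigma_i$. Hence no strategy earns more than $Tg_i+\mathcal O(1)$, and $\sigma_i$ earns this amount.

**Step 3: Strictness for generic margins.** The number $A_i$ belongs to a finite set that does not depend on margins. For each $A$ in this set and distinct $\mu,\mu'\in\mathcal E_i$, exclude the margins satisfying

$$\frac{R(\mu)}{A+\lambda(\mu)}=\frac{R(\mu')}{A+\lambda(\mu')}.$$

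This is a proper hyperplane, since distinct probability vectors are not proportional and $v_i>0$.

Take $h$ from (F2), and now let $\sigma_i$ be a pure policy attaining the maximum there. The law of each of its recurrent classes satisfies $R/(A_i+\lambda)=g_i$, so it equals $\mu_i$. Hence $\sigma_i$ has one recurrent class, and (2) still holds.

By (F3), both $g_i$ and the normalized function $h$ are linear in the margins used by $\sigma_i$, with coefficients determined by $\sigma_i$ and $A_i$. For $o\ne\sigma_i(x)$, the equation $\Delta(x,o)=0$ is therefore linear in the margins, and $\pi_i(x,o)$ has coefficient $v_i(x,o)>0$. Excluding these finitely many hyperplanes gives $\Delta(x,o)<0$ whenever $o\ne\sigma_i(x)$.

**Step 4: Part (b).** Because $P_j^0(x|x,o)>0$, each firm can make any of its transitions while all other states stay fixed. So the joint chain under $\sigma$, with transition matrix $P$, has one recurrent class.

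Let $\Pi$ be firm $i$'s expected one-period revenue and $U^\delta$ its discounted value under $\sigma$. Fix a joint state $\mathbf x_0$. The pair $\gamma=(1-\delta)U^\delta(\mathbf x_0)$, $f=U^\delta-U^\delta(\mathbf x_0)$ solves

$$\gamma+f=\Pi+\delta Pf,\qquad f(\mathbf x_0)=0.$$

This linear system is nonsingular at $\delta=1$, where (3) identifies its solution as $(g_i,V-V(\mathbf x_0))$. The solution is therefore continuous at $\delta=1$.

As $\delta\to1$, the gain from a one-period deviation to $o\ne\sigma_i(x_i)$ thus tends to $\Delta(x_i,o)/S<0$. There are finitely many firms, states and offers, so all these gains are negative for $\delta$ near one. Then $U^\delta$ solves the discounted Bellman equation, which proves (b).

**Step 5: Part (c).** Vertices of $\mathcal M_i$ have polynomial bit size. So do the vertices and edge slopes of $K_i$, the breakpoints of each $\lambda_i(\cdot)$, and all numbers $1+\sum_i\lambda_i$ formed from vertices. Let $Q$ bound their denominators, with $\log Q$ polynomial.

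For rational $s$, the number $g(s)=R_i(s)/s$ is an edge slope or a vertex ordinate divided by $s$. Given a trial $g>0$, maximize $R-g\lambda$ by linear programming. The maximizing $R$ is nonincreasing in $g$. So $R>gs$ implies $g\le g(s)$, and $R\le gs$ implies $g\ge g(s)$. Bisection and continued fractions thus recover $g(s)$ exactly in polynomial time. Then $\lambda_i(s)=s-\max_{K_i}(R-g(s)\lambda)/g(s)$.

Now bisect on $s$, keeping $F(s_1)>0\ge F(s_2)$, until $s_2-s_1<Q^{-2}$. By Step 1, the first zero $s^\star\in(s_1,s_2]$ has denominator at most $Q$. Hence no breakpoint lies in $[s_1,s^\star)$, and the points $(\lambda_i(s_1),R_i(s_1))$ are the required vertices. One more linear program per firm finds a vertex $\mu_i$ of $\mathcal M_i$ above that point, and Step 2 builds $\sigma_i$. ∎

## Appendix B. Proof of Theorem 2

**Sufficiency.** Under (4), treat the selection of firm $i$ as a sale with margin $\xi_i\pi_i$ that triggers the state transition with probability $\xi_i$. Theorem 1(a) applies.

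**Necessity.** Fix offers $o\ne o'$ of firm 1 and $k,k'$ of firm 2. Give firm 1 a single state with offers $o,o'$. Give firm 2 two states, in which it must offer $k$ and $k'$, respectively. After each of its sales, its state is redrawn, and the second state has probability $\gamma\in(0,1)$.

Choose margins $\pi_\gamma(o),\pi_\gamma(o')$ so that each constant offer earns average revenue one. Put

$$B(o,k)=\frac{\pi_\gamma(o)d_1(o,k)-1}{d_2(o,k)}.$$

This is firm 1's expected revenue minus elapsed time until firm 2's next sale. By the renewal-reward theorem, $(1-\gamma)B(o,k)+\gamma B(o,k')=0$, and likewise for $o'$.

If $B(o',k')>B(o,k')$, then playing $o$ against $k$ and $o'$ against $k'$ earns more than one per period. No pure own-state equilibrium then exists. By symmetry we need $B(o',k')=B(o,k')$.

As $\gamma\to0$, we have $\pi_\gamma(o)\to1/d_1(o,k)$. With $\rho=d_2/d_1$, it follows that

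$$\frac1{d_1(o,k)}-\frac1{d_1(o,k')}=\kappa(k,k')\,\rho(o,k'),\tag{B.1}$$

where $\kappa$ does not depend on $o$. The same holds with the firms exchanged.

We claim that $\rho(o,k)=f_2(k)/f_1(o)$ for positive functions $f_i$. If $d_1(\cdot,k)\ne d_1(\cdot,k')$, exchanging $k$ and $k'$ in (B.1) shows that $\rho(\cdot,k)$ and $\rho(\cdot,k')$ are proportional. If $d_1$ depends on $k$ at all, such pairs connect all offers of firm 2, and the claim follows. It follows symmetrically if $d_2$ depends on $o$, and trivially if neither dependence occurs.

Let $G=f_1/d_1=f_2/d_2$. By (B.1), $G(o,k)-G(o,k')=\kappa(k,k')f_2(k')$ does not depend on $o$. So $G=e_1(o)+e_2(k)$ for some functions $e_i$.

Put $m_i=\min(e_i-f_i)$ and $m=m_1+m_2$. Since $d_1+d_2<1$, we have $m>0$. Then (4) holds with $v_i=(e_i-m_i)/m$ and $\xi_i=f_i/(e_i-m_i)\in(0,1]$. ∎

## Appendix C. Proof of Proposition 1

**Case 1: $c^+\le c^-$.** Take $H=\psi/(1-\alpha)$ and $W=0$, and let $c$ be as in the statement. Concavity gives $\psi(y^+)-\psi(y)\le c(y^+-y)$ and $\psi(y-q)\le c(y-q)$. Hence

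$$bq+H(y^+)-H(y)\le bq+c(q-y)\le w\le e^w-1.$$

At $q=cy/(b+c)$, both $y-q$ and $y^+$ have the sign of $y$, and $w=0$. So equality holds throughout, and the other claims follow.

**Case 2: $c^+>c^-$.** Now $\psi(x)=\max\{c^+x,c^-x\}$. Let $\mathcal H$ be the set of convex functions $H$ with $H(0)=0$ such that all slopes of $(1-\alpha)H$ lie in $[c^-,c^+]$. This set is convex and compact under locally uniform convergence. Define

$$\mathcal TH(y)=\max_q\{bq-e^{w(y,q)}+H(y^+)\}=\max_{c\in\{c^-,c^+\}}\ \max_{w\in\mathbb R}\ \Phi(y,w,c),$$

where $\Phi=bq-e^w+H(y^+)$ is evaluated at $q=(w+cy)/(b+c)$.

As a function of $w$, the term $bq+H(y^+)$ has slopes in $[e^{-L},e^L]$. Hence all maximizers satisfy $|w|\le L$. As a function of $y$, $(1-\alpha)\Phi$ is convex, with slopes

$$(1-\rho)c+\rho\tilde c,\qquad\text{where }\rho=\frac{\alpha b+c}{b+c}\text{ and }\tilde c\in[c^-,c^+].$$

Therefore $H\mapsto\mathcal TH-\mathcal TH(0)$ maps $\mathcal H$ continuously into itself. The Schauder–Tychonoff theorem gives $H\in\mathcal H$ and a constant $\Gamma$ with $\mathcal TH=H+\Gamma-1$. This proves (5).

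For each $y$, take the lexicographically smallest maximizer $(w,c)$ and put $q(y)=(w+cy)/(b+c)$. This lies between $y$ and $w/b$. Maximality in $c$ gives $w=w(y,q(y))$.

To prove (6), let $\tilde c$ be any subgradient of $(1-\alpha)H$ at $y^+$. In $\Phi$, replace $H$ by the corresponding supporting line. The result is a smooth function of its first two arguments that is bounded above by $H+\Gamma-1$, with equality at $(y,w)$. Its derivative in $w$ must vanish there, so

$$b+\tilde c=(b+c)e^w.$$

In particular, the subgradient at $y^+$ is unique. Its derivative in $y$ shows that $\chi(y):=(1-\rho)c+\rho\tilde c$ is a subgradient of $(1-\alpha)H$ at $y$. This defines $\chi$ everywhere, and uniqueness gives $\chi(y^+)=\tilde c$. Thus

$$\chi(y^+)-\chi(y)=(1-\rho)(\tilde c-c)=(1-\alpha)b\,(e^w-1).$$

The bounded function $W=\chi/((1-\alpha)b)$ satisfies (6).

To see that $\Gamma>0$, average (5) over the two-cycle $q=\pm\varepsilon$, $y=\mp\varepsilon(1-\alpha)/(1+\alpha)$. This gives

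$$\Gamma\ge\frac{c^+-c^-}{1+\alpha}\,\varepsilon+\mathcal O(\varepsilon^2),$$

which is positive for small $\varepsilon>0$.

**Both cases.** Along any orbit of the rule, $|q_k|$ and $|y_k|$ are at most $\max\{|y_0|,L/b\}$. Summing (6) and the equality in (5) gives

$$\sum_{k<M}e^{w_k}=M+\mathcal O(1),\qquad\sum_{k<M}bq_k=M\Gamma+\mathcal O(1).\tag{C.1}$$

Taking $y_0=0$ yields $\Gamma\le L$. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** Write $\lambda_i=\lambda_i(p_i^\star)$ and $y=r-m_i^\star$. Firm $i$'s weight is $\lambda_ie^{-w}$. By (6), along $\sigma_i^\star$ we have $v_i[1+W_i(y^+)-W_i(y)]=\lambda_i$, which is (2).

Equation (7) gives $g_iA_i=\lambda_i/b_i$, and by definition $m_i^\star-g_i=(1-\Gamma_i)/b_i$. With $h=H_i/b_i$, we obtain

$$\Delta=\frac{\lambda_i}{b_i}e^{-w}\Big[1-\Gamma_i+b_iq+H_i(y^+)-H_i(y)-e^w\Big].$$

By (5), this is nonpositive and vanishes along $\sigma_i^\star$. Lemma 1 proves (a).

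**Part (b).** Fix a pure own-state equilibrium and an initial state. Firm $i$'s successive sales then have deterministic prices $p_{i,k}$ and weights $v_{i,k}$. The weights are bounded away from zero and infinity. Put

$$N_i(\tau)=\max\Big\{M:\sum_{k<M}1/v_{i,k}\le\tau\Big\},\qquad R_i(\tau)=\sum_{k<N_i(\tau)}p_{i,k}.$$

Give firm $i$ a clock with independent exponential waiting times of rates $v_{i,0},v_{i,1},\dots$, and give the outside option a rate-one Poisson clock. By memorylessness, the sequence of rings has the law of the customers' choices. By the strong law, up to clock time $\tau$ firm $i$ makes $N_i(\tau)+o(\tau)$ sales and earns $R_i(\tau)+o(\tau)$. The number of periods elapsed is $\tau+\sum_jN_j(\tau)+o(\tau)$.

Any sequence $\tau_l\to\infty$ has a subsequence along which $N_i(\tau_l\theta)/\tau_l$ and $R_i(\tau_l\theta)/\tau_l$ converge locally uniformly to Lipschitz functions $\hat N_i(\theta)$ and $\hat R_i(\theta)$. We identify these limits. Define the strictly concave function

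$$f_i(\lambda)=\lambda(a_i+\Gamma_i-\log\lambda)/b_i,\qquad\text{so that } f_i(\lambda_i(z))=z\lambda_i(z).$$

*Upper bound.* Take $M$ consecutive sales with $\sum1/v_{i,k}=D$. Sum (5) over them, with the center chosen so that $e^{a_i-b_im}=M/D$. Their revenue is at most $Df_i(M/D)+\mathcal O(1)$, uniformly, since $H_i$ is Lipschitz. Hence, for $\theta_1<\theta_2$,

$$\hat R_i(\theta_2)-\hat R_i(\theta_1)\le(\theta_2-\theta_1)\,f_i\Big(\frac{\hat N_i(\theta_2)-\hat N_i(\theta_1)}{\theta_2-\theta_1}\Big).\tag{D.1}$$

*Lower bound.* Fix $\theta>0$ and the horizons $\lfloor\tau_l(\theta+\sum_j\hat N_j(\theta))\rfloor$. Suppose firm $i$ deviates to $\sigma_i^z$ with $z\in[1/b_i,\hat p_i]$, and put $\lambda'=\lambda_i(z)$. Rivals' clocks are unaffected. By (C.1), its own sales and revenue rates become $\lambda'$ and $f_i(\lambda')$. Definition 2 and bounded convergence give

$$\hat R_i(\theta)\ge\theta'f_i(\lambda'),\quad\text{where }(1+\lambda')\theta'+\sum_{j\ne i}\hat N_j(\theta')=\theta+\sum_j\hat N_j(\theta).\tag{D.2}$$

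Let $\lambda=\hat N_i(\theta)/\theta$, so that $\hat R_i(\theta)\le\theta f_i(\lambda)$ by (D.1). Two cases are impossible.

- If $\lambda>\lambda_i(1/b_i)$, take $z=1/b_i$. Then $\theta'>\theta$ and $\lambda'$ uniquely maximizes $f_i$, contradicting (D.2).
- If $\lambda<\lambda_i(\hat p_i)$, take $z=\hat p_i$. Then $\theta'<\theta$, so $(1+\lambda')\theta'\ge(1+\lambda)\theta$. Since $\lambda'$ uniquely maximizes $f_i(x)/(1+x)$, this again contradicts (D.2).

We may therefore take $\lambda'=\lambda$, which gives $\theta'=\theta$ and $\hat R_i(\theta)=\theta f_i(\lambda)$. Apply (D.1) to $[0,\theta_1]$ and $[\theta_1,\theta]$. Strict concavity forces $\hat N_i$ to be linear on $[0,\theta]$.

Since $i$ and $\theta$ were arbitrary, $\hat N_j(\theta)=\lambda_j(z_j)\theta$ for some levels $z_j\in[1/b_j,\hat p_j]$. Now (D.2) says that $z_i$ maximizes $z\,\bar d_i(z,\mathbf z_{-i})$ on $[1/b_i,\hat p_i]$. This interval contains the unique static best response, so $\mathbf z=\mathbf p^\star$.

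All subsequential limits agree. Hence $N_i(\tau)/\tau\to\lambda_i(p_i^\star)$ and $R_i(\tau)/N_i(\tau)\to p_i^\star$, which proves (b).

**Part (c).** Each firm sells infinitely often almost surely. Without gain-seeking, Proposition 1 gives the stated rule and $y^+=y(\alpha_ib_i+c)/(b_i+c)$, a contraction.

Suppose a gain-seeking product's price converged. By (b), the limit would be $p_i^\star$, and its reference price would have the same limit. Its weight, and hence $N_i(\tau)/\tau$, would tend to $e^{a_i-b_ip_i^\star}$. This is less than $\lambda_i(p_i^\star)$ because $\Gamma_i>0$, contradicting the proof of (b). ∎

## Appendix E. Proof of Theorem 4

Write $\mathbb E_t$ for expectation given the history before period $t$'s purchase.

**Step 1: Tracking the reference price.** Let $e_i^t=r_i^t-(z_i^t-\Gamma_i/b_i)-y_i^t$. Since $|D_i^t|\le b_i$, rule (1) gives

$$|e_i^{t+1}|\le\big[1-(1-\alpha_i)I_i^t\big]|e_i^t|+b_i\eta^t.$$

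Sale probabilities are bounded below. By Minkowski's inequality, $\|e_i^{t+1}\|_{L^2}\le\vartheta\|e_i^t\|_{L^2}+b_i\eta^t$ for some $\vartheta<1$. Thus $\mathbb E\|\mathbf e^t\|^2=\mathcal O(t^{-2})$, and $\mathbf e^t\to0$ almost surely.

Moreover, the choice probabilities are within $\mathcal O(\|\mathbf e^t\|)$ of those generated by the weights $v_j=\lambda_j(z_j^t)e^{-w_j}$, where $w_j=w_j(y_j^t,q_j(y_j^t))$.

**Step 2: Averaging over the patterns.** Define $B_i(\mathbf z,\mathbf y)=W_i(y_i)-\bar d_i(\mathbf z)\sum_jW_j(y_j)$. Under the weights just described, (6) shows that

$$I_i^t-\bar d_i(\mathbf z^t)+B_i(\mathbf z^t,\mathbf y^{t+1})-B_i(\mathbf z^t,\mathbf y^t)\tag{E.1}$$

has conditional mean $[\lambda_i-\bar d_i(1+\sum_j\lambda_j)]/S=0$. Under the true probabilities, its conditional mean is $\mathcal O(\|\mathbf e^t\|)$.

**Step 3: Convergence.** We have $D_i^t=\partial_i\Psi(\mathbf z^t)+b_i(I_i^t-\bar d_i(\mathbf z^t))$. On $\prod_iZ_i$, the function $\Psi$ is strongly concave with modulus $\mu=1/\max_i\bar z_i^2$, and $\nabla\Psi(\mathbf p^\star)=0$.

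Let $\Lambda(\mathbf z,\mathbf y)=\sum_ib_i(z_i-p_i^\star)B_i(\mathbf z,\mathbf y)$. It is uniformly Lipschitz in $\mathbf z$, and $|\Lambda|\le M$ for some constant $M$. Put

$$X_t=\|\mathbf z^t-\mathbf p^\star\|^2+2\eta^t\big[\Lambda(\mathbf z^t,\mathbf y^t)+M\big].$$

Nonexpansiveness of the projection, (E.1) and $\eta^{t+1}\le\eta^t$ give

$$\mathbb E_tX_{t+1}\le X_t-2\mu\eta^t\|\mathbf z^t-\mathbf p^\star\|^2+\mathcal O\big((\eta^t)^2+\eta^t\|\mathbf e^t\|\big).$$

Since $0\le X_t-\|\mathbf z^t-\mathbf p^\star\|^2\le4M\eta^t$, we obtain

$$\mathbb EX_{t+1}\le\Big(1-\frac{2\mu C_\eta}{t+1}\Big)\mathbb EX_t+\mathcal O(t^{-2}).$$

Because $2\mu C_\eta>1$, induction gives $\mathbb EX_t=\mathcal O(1/t)$. A nonnegative supermartingale up to summable errors converges almost surely (Robbins and Siegmund 1971). So $X_t$ converges, and its limit is zero by Fatou's lemma. The convergence claims follow from

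$$\mathbf p^t-\tilde{\mathbf p}^t=\mathbf z^t-\mathbf p^\star,\qquad\mathbf r^t-\tilde{\mathbf r}^t=\mathbf z^t-\mathbf p^\star+\mathbf e^t.$$

**Step 4: Regret.** Let $V(\mathbf y)=H_i(y_i)/b_i-g_i\sum_{j\ne i}W_j(y_j)$, which is bounded along the run. By Appendix D, $\mathbb E_t[p_i^tI_i^t+V(\mathbf y^{t+1})-V(\mathbf y^t)]$ equals $g_i$ when $\mathbf z^t=\mathbf p^\star$ and $\mathbf e^t=0$. In general, it differs from $g_i$ by $\mathcal O(\|\mathbf z^t-\mathbf p^\star\|+\|\mathbf e^t\|)$.

Summing shows that the algorithm earns $Tg_i+\mathcal O(\sqrt T)$. The benchmark is $Tg_i+\mathcal O(1)$ by Theorem 3(a). ∎

## Appendix F. Proof of Theorem 5

Fix a firm and omit its index.

**Necessity.** Suppose it posts $p+\varepsilon$ forever. After $k$ sales, its sale probability is

$$d-\varepsilon d(1-d)(b+c\alpha^k)+\mathcal O(\varepsilon^2),$$

where $c=c^-$ for $\varepsilon>0$ and $c=c^+$ for $\varepsilon<0$. As $\varepsilon\to0$, the expectation of $\alpha^k$ in period $t$ tends to $(1-(1-\alpha)d)^t$. By dominated convergence, the one-sided derivatives of discounted revenue are

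$$\frac d{1-\delta}\big[1-p(1-d)(b+\omega c)\big].$$

Their required signs give (8).

**Sufficiency.** Under (8), choose $c\in[c^+,c^-]$ with $p(1-d)(b+\omega c)=1$. Put

$$\beta=b+c,\qquad\kappa=(1-d)\omega c\in(0,c),\qquad U=\frac{pd}{1-\delta}.$$

The constant price earns $U$. It suffices to show that $\bar U(r)=Ue^{\kappa(r-p)}$ is a supersolution of the Bellman equation.

Consider the reference price $p+y$ and the price $p+q$, and put $w=\beta q-cy$. Since $\psi(x)\le cx$, the sale probability $d'$ satisfies $1/d'\ge1+e^w(1-d)/d$. Dividing the Bellman inequality by $d'$, we must show

$$p+q+\delta U\big(e^{\kappa y^+}-e^{\kappa y}\big)\le(1-\delta)Ue^{\kappa y}/d'.$$

Set $X=e^{-\kappa y}$ and $Y=e^w$. Because $y^+-y=(1-\alpha)(w-by)/\beta$, it is enough that $G(X,Y)\le0$, where

$$G=pX+\frac X\beta\log\frac YX-\frac{c-\kappa}{\kappa\beta}X\log X+\delta U\,X^{(1-\alpha)b/\beta}\,Y^{(1-\alpha)\kappa/\beta}-U-p(1-d)Y.$$

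Each term is concave on $(0,\infty)^2$, since $\kappa<c$ and the two exponents sum to at most one. Also $G(1,1)=pd-(1-\delta)U=0$. Using $\delta U(1-\alpha)=p(1-\omega)/\omega$ and $c/\kappa=p(b+\omega c)/\omega$, we find

$$\beta\,\partial_XG(1,1)=p\beta-\frac{p(b+\omega c)}\omega+\frac{pb(1-\omega)}\omega=0,$$

$$\beta\,\partial_YG(1,1)=1+p(1-d)\big[(1-\omega)c-\beta\big]=0.$$

Hence $G\le0$ everywhere, and no strategy earns more than $\bar U(p)=U$.

**Solvability.** System (8) forces $p_i>0$ and $c_i^+\le c_i^-$. For the converse, we follow the aggregation argument of Guo et al. (2025). Fix $c_i\in[c_i^+,c_i^-]$. The equation $p_i(1-d_i)(b_i+\omega_ic_i)=1$ defines $p_i$ as an increasing function of $d_i\in(0,1)$.

If $d_0$ is the no-purchase probability, logit demand requires $d_ie^{b_ip_i(d_i)}=d_0e^{a_i}$. The left side increases from zero to infinity. So each $d_i$ is a continuous increasing function of $d_0$ that vanishes at zero, and $d_0+\sum_id_i=1$ has exactly one root. This proves existence, and uniqueness when $c_i^+=c_i^-$ for all $i$. ∎
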